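# The Rigidity of Optimized Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is *optimized* if its expected regret attains the Lai–Robbins lower bound. Fan and Glynn showed that such algorithms are unlucky surprisingly often. We ask how often they are lucky, and whether the designer has any say in the matter. With two arms the designer has none: optimality in expectation determines the large deviations of regret below its mean. For Gaussian rewards, the regret of every optimized algorithm falls below a fraction $q$ of its mean with probability $T^{-(1-\sqrt q)^2+o(1)}$. With more arms, all optimized algorithms share one left tail down to a critical level. Below that level they can differ, and we find the lightest and heaviest possible tails exactly. The sample means of the sub-optimal arms are just as rigid, down to probabilities of order $1/T$. A Laplace transform version of the result, stated through Rényi divergences, extends to unknown variances and to arbitrary bounded rewards. Finally, we prove a sharp trade-off: an optimized algorithm can be luckier than KL-UCB only by being more fragile in other environments.

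## 1. Introduction

In the multi-armed bandit problem, an algorithm repeatedly chooses among $K$ arms with unknown reward distributions, and is judged by its regret $R(T)$ over $T$ rounds. Lai and Robbins (1985) identified the smallest constant $r_*$ for which $\mathbb E[R(T)]\sim r_*\log T$ can hold throughout an exponential family. Following Fan and Glynn (2021), we call algorithms that attain this constant *optimized*. They include procedures as different as KL-UCB (Cappé et al. 2013) and Thompson sampling (Korda et al. 2013).

Being optimized is a condition on the mean of $R(T)$. Fan and Glynn discovered that it also constrains the distribution, by forcing a heavy right tail. In this paper we turn to the other side of the distribution. *How likely is an optimized algorithm to beat the Lai–Robbins bound on a given run, and can one optimized algorithm be luckier than another?*

One might expect a great deal of freedom here. Regret is non-negative, so moving a vanishing amount of probability around below the mean has no first-order effect on the mean. Nevertheless, the left tail turns out to be rigid. For two Gaussian arms with a common known variance, every optimized algorithm satisfies
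$$
\mathbb P\big(R(T)\le q\,\mathbb E[R(T)]\big)=T^{-(1-\sqrt q)^2+o(1)},\qquad 0<q<1, \tag{1}
$$
whatever the gap and the variance. Theorem 1 gives the corresponding formula for every regular one-parameter exponential family. In particular, it yields the left tail of Thompson sampling without any analysis of Thompson sampling.

A phase transition appears with three or more arms. All optimized algorithms still have the same exponent for $\mathbb P(R(T)\le r\log T)$ when $r$ lies between a critical level $r_c$ and $r_*$. Below $r_c$ they do not. KL-UCB is then as unlucky as an optimized algorithm can be, and KL-UCB run on a randomly slowed clock is as lucky as one can be (Theorem 2). For three Gaussian arms with equal gaps, the transition occurs at one quarter of the expected regret.

Rigidity also affects what can be learned from a bandit experiment. Down to probabilities of order $1/T$, the sample means of the sub-optimal arms have the same large deviations under every optimized algorithm (Theorem 3). Their error exponent cannot be improved by changing to another optimized algorithm, or to another estimator (Corollary 1).

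Our lower bounds on probabilities come from the change of measure of Fan and Glynn. The main task is to prove matching upper bounds for an algorithm about which only the mean regret is known. We write the true environment as a geometric mixture of one environment in which the sub-optimal arms are worse, and several in which one of them is optimal. Hölder's inequality then converts a lucky run in the true environment into a disastrous run in the others, and optimality limits the probability of disaster.

Section 2 contains the setup, and Section 3 characterizes the left tail. Section 4 treats sample means. Section 5 covers more general reward models and the trade-off with the right tail. The five theorems are proved in Appendices A–E.

### 1.1. Related Work

The closest work is Fan and Glynn (2021). They bound from below, for all optimized algorithms, the probability that regret exceeds $\log^{1+\gamma}T$ or more, and they match this bound for KL-UCB. They leave deviations of order $\log T$ open. Panda and Agrawal (2026) extend the upper bounds to nonparametric versions of KL-UCB. Audibert et al. (2009) and Simchi-Levi et al. (2023) study how expected regret trades off against tail risk. All of these results concern the right tail.

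For the left tail, Lai and Robbins (1985) already showed that $\mathbb P(R(T)\le r\log T)\to0$ when $r<r_*$, and Theorem 4 of Fan and Glynn (2021) generalizes this. Fan and Glynn (2022) prove central limit theorems for Gaussian UCB and Thompson sampling. The curvature of the exponent in (1) at $q=1$ agrees with their variance. We know of no earlier determination of the left tail exponent, even for a single optimized algorithm.

In the language of information theory, (1) is a strong converse exponent. The use of Hölder's inequality and Rényi divergence for such exponents goes back to Arimoto (1973); for tests with fixed sample size, see Han and Kobayashi (1989) and Csiszár (1995). Balsubramani (2026) applies geometric mixtures of two instances to bandit histories and obtains finite-horizon testing bounds. Our argument belongs to this tradition. A classical strong converse describes the best test designed for a given rate, whereas here every optimized algorithm attains the exponent at a continuum of levels at once. Mixing more than two environments is what produces the critical level.

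The bias of adaptively collected sample means is studied by Nie et al. (2018) and Wang et al. (2026), among others. Section 4 concerns their large deviations and assumes nothing about the form of the algorithm.

## 2. Model and Preliminaries

### 2.1. The Bandit Framework

An environment $\nu=(P_1,\dots,P_K)$ consists of distributions from a model $\mathcal M$, with means $\mu_i=\mu(P_i)$. We only consider environments with a unique optimal arm. Sub-optimal arms may be tied. In the environment under study, the optimal arm is labeled $1$ and $\Delta_i=\mu_1-\mu_i$. Sums and products over $i$ run over $2,\dots,K$.

The $n$-th play of arm $j$ returns $X_j(n)\sim P_j$. All rewards are independent, and the algorithm may use independent randomization. Let $N_j(T)$ count the plays of arm $j$ by time $T$, so that $R(T)=\sum_i\Delta_iN_i(T)$. Let $\bar X_j(n)$ be the average of the first $n$ rewards of arm $j$. Put $\hat\mu_j(T)=\bar X_j(N_j(T))$, with an arbitrary value if $N_j(T)=0$. We write $\mathbb P_\nu$ and $\mathbb E_\nu$, suppressing the algorithm.

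Unless stated otherwise, $\mathcal M$ is an exponential family $\mathcal M_P$. Here $P$ is a non-degenerate distribution whose cumulant generating function $\Lambda$ has an open domain $\Theta$. The set of means is the open interval $\mathcal I=\Lambda'(\Theta)$. The member $P^z$ with mean $z$ has density $p^z(x)=\exp(\theta(z)x-\Lambda(\theta(z)))$ with respect to $P$. The KL divergence from $P^x$ to $P^y$ is
$$
d(x,y)=\Lambda^*(x)-\theta(y)x+\Lambda(\theta(y)),
$$
where $\Lambda^*$ is the convex conjugate of $\Lambda$. This formula extends $d(\cdot,y)$ continuously to any endpoint of $\mathcal I$ at which $P$ has an atom, so it covers all possible sample means. We use the standard facts
$$
\partial_xd(x,y)=\theta(x)-\theta(y),\qquad d(x,z)=d(x,y)+d(y,z)+(\theta(z)-\theta(y))(y-x), \tag{2}
$$
and the Chernoff bound
$$
\mathbb P_\nu\big(n\,d(\bar X_j(n),\mu_j)>v\big)\le 2e^{-v}. \tag{3}
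$$

### 2.2. Optimized Algorithms

For any model $\mathcal M$, let $D$ denote KL divergence and put
$$
D_{\inf}(Q)=\inf\{D(Q\,\|\,Q'):Q'\in\mathcal M,\ \mu(Q')>\mu_1\}.
$$
In $\mathcal M_P$ we have $D_{\inf}(P^z)=d(z,\mu_1)$ for $z<\mu_1$.

**Definition 1.** An algorithm is *optimized* for $\mathcal M$ if $\mathbb E_\nu[N_i(T)]/\log T\to1/D_{\inf}(P_i)$ for every environment $\nu$ and every sub-optimal arm $i$.

This is equality in the lower bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996). By Markov's inequality, an optimized algorithm spends half or more of its plays on sub-optimal arms with probability $O(\log T/T)$. We also need the following known fact.

**Lemma 1** (Fan and Glynn 2021, Lemmas 2 and 4, consequences of their Theorem 4). *For an algorithm optimized for any model, $N_i(T)/\log T\to1/D_{\inf}(P_i)$ in $\mathbb P_\nu$-probability for each sub-optimal arm $i$.*

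## 3. Characterization of the Left Tail

### 3.1. A Common Exponent

We study
$$
e_T(r)=-\frac{\log\mathbb P_\nu(R(T)\le r\log T)}{\log T}.
$$
Suppose arm $i$ behaves as though its mean were $z<\mu_1$. It is then played about $\log T/d(z,\mu_1)$ times, and each play costs $d(z,\mu_i)$ in log-probability. This suggests the definitions
$$
\rho_i(z)=\frac{d(z,\mu_i)}{d(z,\mu_1)},\qquad
J(r)=\inf\Big\{\sum_i\rho_i(z_i):\ z_i\in\mathcal I,\ z_i<\mu_1,\ \sum_i\frac{\Delta_i}{d(z_i,\mu_1)}\le r\Big\}. \tag{4}
$$
The function $J$ vanishes for $r\ge r_*$ and is finite exactly for $r>r_0$, where
$$
r_*=\sum_i\frac{\Delta_i}{d(\mu_i,\mu_1)},\qquad r_0=\lim_{z\downarrow\inf\mathcal I}\sum_i\frac{\Delta_i}{d(z,\mu_1)}.
$$
We have $r_0=0$ unless $P$ has an atom at the left end of its support. For an integer $m\ge1$ and $r>0$, define also
$$
J_m(r)=\inf_{0<s\le1}\{m(1-s)+sJ(r/s)\}. \tag{5}
$$
Geometrically, $J_m$ is the lower convex envelope of the graph of $J$ together with the point $(0,m)$.

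**Theorem 1.** *Let $\nu$ be an environment in $\mathcal M_P^K$.*

*(i) For every optimized algorithm and every $r>r_0$,*
$$
J_1(r)\le\liminf_{T\to\infty}e_T(r)\le\limsup_{T\to\infty}e_T(r)\le J(r).
$$

*(ii) There is $r_c\in[r_0,r_*)$ such that, for $r>r_0$, we have $J_1(r)=J(r)$ if and only if $r\ge r_c$. Moreover, $J(r)>0$ for $r<r_*$.*

*(iii) If $K=2$, then $r_c=r_0$. For every optimized algorithm and every $z\in\mathcal I$ with $z<\mu_2$,*
$$
\mathbb P_\nu\Big(N_2(T)\le\frac{\log T}{d(z,\mu_1)}\Big)=T^{-d(z,\mu_2)/d(z,\mu_1)+o(1)}.
$$

The proof shows that $J_1(r)=J(r)$ exactly when some tangent to $J$ at $r$ meets the vertical axis at height at most $1$.

**Example 1.** Let the rewards be Gaussian with known variance. The choice $z_i=\mu_1-\Delta_i/\sqrt q$ multiplies the regret from arm $i$ by $q$, at cost $\rho_i(z_i)=(1-\sqrt q)^2$. For $K=2$ this gives (1).

Now suppose there are $k\ge2$ sub-optimal arms with a common gap. By convexity and symmetry, $J(qr_*)=k(1-\sqrt q)^2$. The tangent at this point has intercept $k(1-\sqrt q)$. Hence
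$$
r_c=\Big(1-\frac1k\Big)^2r_*,\qquad J_1(qr_*)=1-\frac{kq}{k-1}\quad\text{for } qr_*\le r_c .
$$

**Remark 1.** For two arms, the right tail exponent of Fan and Glynn (2021) has magnitude $\inf_{z<\mu_2}d(z,\mu_1)/d(z,\mu_2)$. By part (iii), its reciprocal is $\lim_{r\downarrow r_0}J(r)$. Thus one ratio of divergences governs both tails. Its extreme value gives the right tail exponent, and its whole graph gives the left tail.

### 3.2. Key Ideas Behind Theorem 1

The two lemmas in this section hold for any model. The first is the argument of Fan and Glynn, applied to the sub-optimal arms instead of the optimal one.

**Lemma 2.** *Let the algorithm be optimized, and let $\tilde\nu=(P_1,Q_2,\dots,Q_K)\in\mathcal M^K$. Suppose $\mu(Q_i)<\mu_1$, $D(Q_i\|P_i)<\infty$ and $0<D_{\inf}(Q_i)<\infty$ for each $i$. If $E_T$ is an event observable by time $T$ and $\mathbb P_{\tilde\nu}(E_T)\to1$, then*
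$$
\mathbb P_\nu(E_T)\ge T^{-c+o(1)},\qquad c=\sum_i\frac{D(Q_i\|P_i)}{D_{\inf}(Q_i)}.
$$

*Proof.* Put $\ell_T=\sum_i\sum_{n\le N_i(T)}\log\frac{dQ_i}{dP_i}(X_i(n))$. Lemma 1 and the strong law give $\ell_T/\log T\to c$ in $\mathbb P_{\tilde\nu}$-probability. For any $\delta>0$,
$$
\mathbb P_\nu(E_T)\ge\mathbb E_{\tilde\nu}[e^{-\ell_T};E_T]\ge T^{-c-\delta}\,\mathbb P_{\tilde\nu}\big(E_T,\ \ell_T\le(c+\delta)\log T\big),
$$
and the last probability tends to one. ∎

The second lemma supplies the reverse bound. For each $i\ge2$, take $Q_i,Q_i'\in\mathcal M$ with $\mu(Q_i)<\mu_1<\mu(Q_i')$. For $S\subseteq\{2,\dots,K\}$, let $\nu_S$ be the environment with $P_1$ on arm $1$, $Q_i'$ on arms $i\in S$, and $Q_i$ on the remaining arms. Using densities with respect to a common dominating measure, put $L_i(Q)=\prod_{n\le N_i(T)}q(X_i(n))$.

**Lemma 3.** *Let $(w_S)$ be a probability distribution on subsets of $\{2,\dots,K\}$, and put $\alpha_i=\sum_{S\ni i}w_S$. Let $W_T\ge0$ be a function of the history up to time $T$ such that*
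$$
W_T\prod_iL_i(P_i)\le\prod_iL_i(Q_i)^{1-\alpha_i}L_i(Q_i')^{\alpha_i}. \tag{6}
$$
*Then, with $F_T=\{N_1(T)>T/2\}$,*
$$
\mathbb E_\nu[W_T;F_T]\le\prod_S\mathbb P_{\nu_S}(F_T)^{w_S}. \tag{7}
$$
*In particular, if the algorithm is optimized and (6) holds for all $T$ with fixed $\alpha_i\ge0$ satisfying $\sum_i\alpha_i\le1$, then*
$$
\mathbb E_\nu[W_T;F_T]\le T^{-\sum_i\alpha_i+o(1)}. \tag{8}
$$

*Proof.* Let $g$ and $g_S$ be the densities of the history under $\nu$ and $\nu_S$. Each is the product of the likelihoods of arms $2,\dots,K$ and a common factor, which contains the algorithm's choices and the likelihood of arm $1$. Since $\sum_Sw_S=1$, condition (6) gives $W_Tg\le\prod_Sg_S^{w_S}$. Integrating over $F_T$ and applying Hölder's inequality proves (7).

For (8), take $w_{\{i\}}=\alpha_i$ and $w_\emptyset=1-\sum_i\alpha_i$. Arm $1$ is sub-optimal in $\nu_{\{i\}}$, so $\mathbb P_{\nu_{\{i\}}}(F_T)=O(\log T/T)$. ∎

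We illustrate the two lemmas by proving (1) for unit variance. Put $\alpha=1-\sqrt q$, take $y>\mu_1$, and define $z$ by $\mu_2=(1-\alpha)z+\alpha y$. Then
$$
p^{\mu_2}=e^{c}(p^z)^{1-\alpha}(p^y)^\alpha,\qquad c=\frac{\alpha(y-\mu_2)^2}{2(1-\alpha)}.
$$
So (6) holds with $W_T=e^{-cN_2(T)}$. By (8) and Markov's inequality,
$$
\mathbb P_\nu\big(N_2(T)\le(2q/\Delta_2^2+o(1))\log T\big)\le T^{2qc/\Delta_2^2-\alpha+o(1)}.
$$
As $y\downarrow\mu_1$, the exponent tends to $-(1-\sqrt q)^2$. Lemma 2, with the mean of arm $2$ moved just below $\mu_1-\Delta_2/\sqrt q$, gives the matching lower bound.

Each lucky arm uses up a share $\alpha_i$ of the Hölder weights. A single arm never exhausts the total of $1$, but several arms can. The critical level $r_c$ is the point at which they do.

### 3.3. Attaining the Two Bounds

The gap between $J_1$ and $J$ reflects real differences among algorithms. Put $d^+(x,y)=d(x,y)\mathbf 1\{x<y\}$ and $f(k)=\log k+2\log\log(k+2)$.

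**Algorithm 1 (KL-UCB with a slowed clock).** Draw a positive integer $M$ once, independently of the rewards. Play each arm once. At each later time $t+1$, play an arm maximizing
$$
U_j(t)=\sup\{y\in\mathcal I:\ N_j(t)\,d^+(\hat\mu_j(t),y)\le f(\lceil t/M\rceil)\}.
$$

Let $\pi_\infty$ denote the case $M\equiv1$, which is ordinary KL-UCB. For an integer $m\ge1$, let $\pi_m$ denote the case
$$
\mathbb P(M=n)\propto n^{-(m+1)}\log^{-2}(n+1).
$$
Under $\pi_m$ we have $\mathbb E[M^m]<\infty$ and $\mathbb P(M\ge x)=x^{-m+o(1)}$.

**Theorem 2.** *The algorithms $\pi_1,\pi_2,\dots,\pi_\infty$ are all optimized. In every environment and for every $r>r_0$, we have $e_T(r)\to J(r)$ under $\pi_\infty$ and $e_T(r)\to J_1(r)$ under $\pi_1$.*

So, for $r>r_0$, all optimized algorithms share an exponent at level $r$ if and only if $r\ge r_c$.

Formula (5) describes how $\pi_1$ gets lucky. With probability about $T^{-(1-s)}$, its clock reads only $T^s$ at time $T$, and it then explores $s$ times as much as usual. This one event saves plays on all arms together, while lucky rewards must be paid for arm by arm.

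## 4. An Illustration of Rigidity: Estimation After the Experiment

The functions $\rho_i$ also govern the errors of the sample means, in both directions.

**Theorem 3.** *Let the algorithm be optimized and let $S\subseteq\{2,\dots,K\}$. For $i\in S$, take $z_i\in\mathcal I$ with $z_i<\mu_1$ and $z_i\ne\mu_i$. Let $H_i$ be the closed half-line with endpoint $z_i$ that does not contain $\mu_i$. If $\sum_{i\in S}\rho_i(z_i)\le1$, then*
$$
\mathbb P_\nu\big(\hat\mu_i(T)\in H_i\text{ for all }i\in S\big)=T^{-\sum_{i\in S}\rho_i(z_i)+o(1)}.
$$

On this scale the sample means behave independently, however the algorithm couples the arms. The bound of $1$ on the exponent cannot be raised. Under $\pi_1$, any such event with all $z_i<\mu_i$ has probability at least $T^{-1+o(1)}$ (see Appendix C).

**Example 2.** For Gaussian rewards and any optimized algorithm, $\hat\mu_i(T)$ underestimates $\mu_i$ by at least $x>0$ with probability $T^{-x^2/(\Delta_i+x)^2+o(1)}$. For $x\le\Delta_i/2$, it overestimates by at least $x$ with the smaller probability $T^{-x^2/(\Delta_i-x)^2+o(1)}$. No optimized design removes this asymmetry.

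**Corollary 1.** *Let the algorithm be optimized. Let $0<x<\Delta_i$ with $\mu_i-x\in\mathcal I$, and put $b=\min\{\rho_i(\mu_i-x),\rho_i(\mu_i+x)\}$. Then*
$$
\mathbb P_\nu(|\hat\mu_i(T)-\mu_i|\ge x)=T^{-b+o(1)}.
$$
*Any estimator that converges in probability to the mean of arm $i$ in every environment errs by at least $x$ with probability at least $T^{-b+o(1)}$.*

*Proof.* Since $\rho_i(\mu_i-x)<1$, Theorem 3 applies to the lower deviation. It also applies to the upper deviation unless $\rho_i(\mu_i+x)>1$. In that case, apply it at a point of $(\mu_i,\mu_i+x)$ where $\rho_i=1$, which shows that the upper deviation is negligible. For the last claim, use Lemma 2 with the mean of arm $i$ moved just outside $[\mu_i-x,\mu_i+x]$. ∎

Thus, despite its bias, the sample mean is efficient in the large deviations sense of Bahadur (1960) after every optimized algorithm.

## 5. A Generalization and a Trade-off

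### 5.1. Laplace Transforms for General Models

For $\beta>1$, the Rényi divergence is $D_\beta(Q\|Q')=(\beta-1)^{-1}\log\int q^\beta(q')^{1-\beta}$, taken to be infinite unless $Q\ll Q'$. For $\alpha\in(0,1)$, define
$$
\psi_i(\alpha)=\alpha\inf\{D_{1/(1-\alpha)}(P_i\,\|\,Q'):Q'\in\mathcal M,\ \mu(Q')>\mu_1\}.
$$

**Theorem 4.** *Let $\mathcal M$ be one of the following:*

- *(a) an exponential family $\mathcal M_P$ with $\inf\Theta=-\infty$;*
- *(b) all Gaussian distributions, with unknown means and unknown positive variances;*
- *(c) all distributions on $[0,1]$, where we consider environments whose best mean is less than $1$.*

*For every algorithm optimized for $\mathcal M$, and all $\alpha_i\in(0,1)$ with $\sum_i\alpha_i\le1$,*
$$
\mathbb E_\nu\Big[\exp\Big(-\sum_i\psi_i(\alpha_i)N_i(T)\Big)\Big]=T^{-\sum_i\alpha_i+o(1)}.
$$

An algorithm that matches the KL constant of Burnetas and Katehakis therefore matches a whole family of Rényi constants. For example, with Gaussian rewards of known variance $\sigma^2$ and $\lambda>0$,
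$$
-\frac1\lambda\log\mathbb E_\nu\big[e^{-\lambda R(T)}\big]\sim\sum_i\frac{2\sigma^2}{\Delta_i+2\sigma^2\lambda}\,\log T
\qquad\text{whenever }\sum_i\frac{2\sigma^2\lambda}{\Delta_i+2\sigma^2\lambda}\le1 .
$$
At $\lambda=0$, the right side is the Lai–Robbins formula.

### 5.2. Trade-off: Left Tail vs. Right Tail

We return to $\mathcal M_P$. Fan and Glynn call $P$ *discrimination equivalent* if the infimum in Remark 1 always equals $1$, as it does for Gaussian rewards. By (2), this forces $d(z,\mu_1)$ to be unbounded as $z$ decreases, so $r_0=0$. For such $P$, their Theorem 1 shows that an optimized algorithm gives more than half of its plays to the $(k+1)$-th best arm with probability at least $T^{-k+o(1)}$. The next definition asks that the first $m$ of these bounds be attained.

**Definition 2.** An algorithm is *$m$-fold consistent* if, in every environment and for every $k\le m$, each arm $j$ with at least $k$ strictly better arms satisfies $\mathbb P(N_j(T)>T/2)\le T^{-k+o(1)}$.

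Every optimized algorithm is $1$-fold consistent.

**Theorem 5.** *Suppose $r_0=0$, and let $m\ge1$ be an integer. Every optimized, $m$-fold consistent algorithm satisfies*
$$
\liminf_{T\to\infty}e_T(r)\ge J_m(r)\qquad\text{for all }r>0 .
$$
*The algorithm $\pi_m$ is $m$-fold consistent and has $e_T(r)\to J_m(r)$. Finally, $J_m=J$ when $m\ge K-1$.*

In particular, an optimized algorithm that attains all of the right tail bounds of Fan and Glynn has exactly the left tail of KL-UCB. Any additional luck in one environment is paid for by additional fragility in another.

## Appendix A. Proof of Theorem 1

For $\lambda\ge0$, put
$$
a_i(\lambda)=\inf_{z\in\mathcal I,\ z<\mu_1}\frac{\lambda\Delta_i+d(z,\mu_i)}{d(z,\mu_1)},\qquad A(\lambda)=\sum_ia_i(\lambda). \tag{9}
$$
The function $A$ is non-decreasing. Taking $z=\mu_i$ shows that $0\le A(\lambda)\le\lambda r_*$.

**Lemma 4.** *The functions $J$ and $J_m$ are convex and non-increasing, and $J(r)>0$ for $r<r_*$. For $r>r_0$,*
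$$
J(r)=\max_{\lambda\ge0}\{A(\lambda)-\lambda r\},\qquad J_m(r)=\max_{\lambda\ge0}\{\min(m,A(\lambda))-\lambda r\}. \tag{10}
$$

*Proof.* In (4) we may assume $z_i\le\mu_i$, because replacing a larger $z_i$ by $\mu_i$ lowers both sums. Fix $z\le\mu_i$ and put
$$
\alpha=\frac{\theta(\mu_i)-\theta(z)}{\theta(\mu_1)-\theta(z)}\in[0,1),\qquad c=\alpha\, d(z,\mu_1)-d(z,\mu_i).
$$
By (2), the function $x\mapsto d(x,\mu_i)-\alpha d(x,\mu_1)-(1-\alpha)d(x,z)$ has zero derivative, so it is identically $-c$. Hence
$$
\rho_i(x)\ge\alpha-\frac{c}{d(x,\mu_1)}\quad\text{for all }x<\mu_1,\text{ with equality at }x=z. \tag{11}
$$
Taking $x=\mu_i$ shows that $c\ge0$.

For $x\le\mu_i$, write $\rho_i(x)=\varphi_i(u)$ with $u=1/d(x,\mu_1)$. The variable $u$ ranges over an interval with right endpoint $u_i^*=1/d(\mu_i,\mu_1)$. By (11), $\varphi_i$ has a supporting line of non-positive slope at every point, so it is convex and non-increasing. It follows that
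$$
J(r)=\inf\Big\{\sum_i\varphi_i(u_i):\sum_i\Delta_iu_i\le r\Big\}
$$
is convex and non-increasing. If $r<r_*$, then every feasible point has $u_i\le(r/r_*)u_i^*$ for some $i$. Since $\varphi_i>0$ below $u_i^*$, we get $J(r)>0$.

The perspective $(r,s)\mapsto sJ(r/s)$ is jointly convex. So $J_m$ is also convex, and it is clearly non-increasing. Directly from (4) and (5),
$$
\inf_{r>0}\{J(r)+\lambda r\}=A(\lambda),\qquad
\inf_{r>0}\{J_m(r)+\lambda r\}=\inf_{0<s\le1}\{m(1-s)+sA(\lambda)\}=\min(m,A(\lambda)).
$$
Both $J$ and $J_m$ are finite on $(r_0,\infty)$. They are therefore continuous there and have a subgradient $-\lambda\le0$ at each point. This gives (10). ∎

**Lemma 5.** *Let $0<\alpha<\min(1,a_i(\lambda))$. For every $y>\mu_1$ sufficiently close to $\mu_1$, there is $z\in\mathcal I$ with $z<\mu_i$ such that*
$$
e^{-\lambda\Delta_i}p^{\mu_i}\le(p^z)^{1-\alpha}(p^y)^\alpha .
$$

*Proof.* Write $\theta_j=\theta(\mu_j)$ and $\vartheta=(\theta_i-\alpha\theta_1)/(1-\alpha)<\theta_i$. We first show that $\vartheta\in\Theta$. Otherwise $\theta_-=\inf\Theta$ is finite and $\theta_-\ge\vartheta$. Because $\Theta$ is open, $\Lambda$ is steep, so $\inf\mathcal I=-\infty$. As $z\to-\infty$ we have $d(z,\mu_1)\to\infty$, and l'Hôpital's rule with (2) gives
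$$
\rho_i(z)\to\frac{\theta_i-\theta_-}{\theta_1-\theta_-}\le\frac{\theta_i-\vartheta}{\theta_1-\vartheta}=\alpha .
$$
This would imply $a_i(\lambda)\le\alpha$, a contradiction.

For $y$ near $\mu_1$, we may therefore define $z(y)<\mu_i$ by $\theta_i=(1-\alpha)\theta(z(y))+\alpha\theta(y)$. Then
$$
p^{\mu_i}=e^{c(y)}(p^{z(y)})^{1-\alpha}(p^y)^\alpha, \tag{12}
$$
where $c(y)=(1-\alpha)\Lambda(\theta(z(y)))+\alpha\Lambda(\theta(y))-\Lambda(\theta_i)$ is continuous. Set $y=\mu_1$ and $z=z(\mu_1)$, take logarithms in (12), and integrate against $P^z$. This gives $c(\mu_1)=\alpha d(z,\mu_1)-d(z,\mu_i)$, which is less than $\lambda\Delta_i$ because $\alpha<a_i(\lambda)$. So $c(y)<\lambda\Delta_i$ for $y$ near $\mu_1$. ∎

*Proof of part (i).* Take $z_i<\mu_1$ with $\sum_i\Delta_i/d(z_i,\mu_1)<r$. By Lemma 1, the event $\{R(T)\le r\log T\}$ has probability tending to one when each arm $i\ge2$ has mean $z_i$. Lemma 2 then gives $\limsup e_T(r)\le\sum_i\rho_i(z_i)$. Thus $\limsup e_T(r)\le J(r')$ for every $r'<r$, and we let $r'\uparrow r$.

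For the other bound, fix $\lambda\ge0$. Choose $\alpha_i$ with $\sum_i\alpha_i\le1$, each either zero or in $(0,\min(1,a_i(\lambda)))$. By Lemma 5, condition (6) holds with $W_T=e^{-\lambda R(T)}$; when $\alpha_i=0$ we take $Q_i=P_i$. For large $T$, the event $\{R(T)\le r\log T\}$ is contained in $F_T$. So (8) gives
$$
\mathbb P_\nu(R(T)\le r\log T)\le T^{\lambda r}\,\mathbb E_\nu[e^{-\lambda R(T)};F_T]\le T^{\lambda r-\sum_i\alpha_i+o(1)}. \tag{13}
$$
The supremum of $\sum_i\alpha_i$ over these choices is $\min(1,A(\lambda))$. Maximizing over $\lambda$ and using (10) gives $\liminf e_T(r)\ge J_1(r)$. ∎

*Proof of part (ii).* Call $\lambda\ge0$ a *slope at $r$* if $J(r)=A(\lambda)-\lambda r$. By (10), $J_1(r)=J(r)$ if and only if some slope at $r$ has $A(\lambda)\le1$. Slopes do not increase with $r$, and $A$ is non-decreasing. So if equality holds at some $r>r_0$, it holds at every larger $r$. Let $r_c$ be the infimum of the points of equality. If $r_c>r_0$, equality holds at $r_c$ by continuity.

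It remains to show that $r_c<r_*$. In (4), take $z_2=\mu_2-Ch$ for a large constant $C$, and $z_i=\mu_i$ for $i\ge3$. This shows that $J(r_*-h)=O(h^2)$ as $h\downarrow0$. A slope $\lambda$ at $r_*-h$ satisfies $\lambda h\le J(r_*-2h)=O(h^2)$. Hence $A(\lambda)\le\lambda r_*\le1$ for small $h$. ∎

*Proof of part (iii).* Each $r\in(r_0,r_*)$ equals $\Delta_2/d(z,\mu_1)$ for some $z<\mu_2$. Take $\alpha$ and $c$ as in (11), and put $\lambda=c/\Delta_2$. Then (11) says that $A(\lambda)=\alpha<1$. Therefore
$$
\rho_2(z)=\alpha-\lambda r\le J_1(r)\le J(r)\le\rho_2(z),
$$
and part (i) completes the proof. ∎

## Appendix B. Proof of Theorem 2

We begin with three facts about Algorithm 1. First, for $y\in\mathcal I$,
$$
U_j(t)<y\iff N_j(t)\,d^+(\hat\mu_j(t),y)>f(\lceil t/M\rceil). \tag{14}
$$

Second, for $y<\mu_j$ put $Z_j(y)=\sup_n n\,d^+(\bar X_j(n),y)$. By (2), $d(x,\mu_j)\ge d(x,y)+d(y,\mu_j)$ when $x<y$. So (3) and a union bound give, for $v\ge0$,
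$$
\mathbb P_\nu(Z_j(y)>v)\le\sum_{n\ge1}2e^{-v-nd(y,\mu_j)}=Ce^{-v}. \tag{15}
$$

Third, let $y\in\mathcal I$ with $y>\mu_j$, and put $h=\lfloor T/2\rfloor$. Outside an event of probability exponentially small in $T$,
$$
N_j(T)>T/2\ \Longrightarrow\ \text{there is }t\in[h,T)\text{ with }U_l(t)<y\text{ for every arm }l. \tag{16}
$$
To see this, let $t+1$ be the time of the $(h+1)$-th play of arm $j$. Arm $j$ has the largest index at time $t$. If that index is at least $y$, then $h\,d^+(\bar X_j(h),y)\le f(T)$. For large $T$ this forces $\bar X_j(h)>(\mu_j+y)/2$, which is exponentially unlikely.

**Optimality.** We follow the usual analysis of KL-UCB (Lattimore and Szepesvári 2020, Chapter 10). Take $\mu_i<x<y<\mu_1$. By (14) and (15), the expected number of times $t$ with $U_1(t)<y$ is at most
$$
C\,\mathbb E\sum_{t\ge1}e^{-f(\lceil t/M\rceil)}=C\,\mathbb E[M]\sum_{k\ge1}e^{-f(k)}<\infty .
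$$
Any other play of arm $i$ after initialization has $U_i(t)\ge y$. With $n=N_i(t)$, this requires $\bar X_i(n)>x$ or $n\le f(T)/d(x,y)$. Each value of $n$ accounts for at most one play, and $\sum_n\mathbb P_\nu(\bar X_i(n)>x)<\infty$. Therefore
$$
\mathbb E_\nu[N_i(T)]\le\frac{f(T)}{d(x,y)}+O(1).
$$
Letting $x\downarrow\mu_i$ and $y\uparrow\mu_1$ gives the upper bound in Definition 1. The Lai–Robbins bound gives the lower one.

**The left tail of $\pi_m$.** Fix $s\in(0,1]$ and $z_i\le\mu_i$ with $s\sum_i\Delta_i/d(z_i,\mu_1)<r$. Choose $y\in(\max_{i\ge2}\mu_i,\mu_1)$ so that this inequality still holds with $d(z_i,y)$ in place of $d(z_i,\mu_1)$. Put $n_i=\lfloor f(\lceil T^s\rceil)/d(z_i,y)\rfloor+1$, and consider the independent events
$$
\{M\ge T^{1-s}\},\qquad\Big\{\inf_n\bar X_1(n)\ge y\Big\},\qquad\{\bar X_i(n_i)\le z_i\}\quad(i\ge2). \tag{17}
$$
On their intersection, $U_1(t)\ge y$ at all times. Also, by (14), $U_i(t)<y$ whenever $N_i(t)=n_i$ and $t\le T$. Hence $N_i(T)\le n_i$ for each $i$, and $R(T)\le r\log T$ for large $T$.

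The first event in (17) has probability $T^{-m(1-s)+o(1)}$. The second has a fixed positive probability, since it asks a random walk with positive drift to stay non-negative. Cramér's theorem applies to the others. We obtain
$$
\limsup_{T\to\infty}e_T(r)\le m(1-s)+s\sum_i\frac{d(z_i,\mu_i)}{d(z_i,y)} .
$$
Let $y\uparrow\mu_1$ and optimize over $s$ and the $z_i$. This bounds the left side by $J_m(r')$ for every $r'\in(r_0,r)$. By continuity,
$$
\limsup_{T\to\infty}e_T(r)\le J_m(r)\quad\text{under }\pi_m. \tag{18}
$$
For $m=1$, Theorem 1 supplies the matching bound.

**The left tail of $\pi_\infty$.** By Theorem 1, it suffices to prove that $\liminf e_T(r)\ge J(r)$. Fix a small $\eta>0$. There is $y>\mu_1$ such that
$$
d^+(x,y)\le(1+\eta)\,d^+(x,\mu_1)+\eta\quad\text{for all possible sample means }x. \tag{19}
$$
For $x\ge\mu_1$ this holds because $d^+(x,y)\le d(\mu_1,y)$. For $x<\mu_1$ it follows from (2), since convexity gives $\mu_1-x\le C(1+d(x,\mu_1))$.

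Suppose $R(T)\le r\log T$ with $T$ large, so that $N_1(T)>T/2$. Apply (16) with $j=1$ and put $n_i=N_i(t)$. Then $\sum_i\Delta_in_i\le r\log T$. By (14) and (19),
$$
n_i\,d^+(\bar X_i(n_i),\mu_1)\ge v_T:=\frac{\log h-\eta r\log T/\min_i\Delta_i}{1+\eta}>0 .
$$
In particular $\bar X_i(n_i)<\mu_1$. The definition (9), extended by continuity to an endpoint of $\mathcal I$ if needed, now gives
$$
\sum_in_i\,d(\bar X_i(n_i),\mu_i)\ge A(\lambda)v_T-\lambda r\log T\qquad\text{for every }\lambda\ge0. \tag{20}
$$

There are $O(\log^{K-1}T)$ possible vectors $(n_i)$. For each fixed vector, the summands $Y_i$ on the left of (20) are independent, and (3) gives $\mathbb E_\nu[e^{(1-\eta)Y_i}]\le2/\eta$. Markov's inequality and a union bound yield
$$
\liminf_{T\to\infty}e_T(r)\ge(1-\eta)\Big(A(\lambda)\,\frac{1-\eta r/\min_i\Delta_i}{1+\eta}-\lambda r\Big).
$$
Let $\eta\downarrow0$ and maximize over $\lambda$ using (10). ∎

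## Appendix C. Proof of Theorem 3

For the lower bound, move the mean of each arm $i\in S$ to a point $z_i'<\mu_1$ in the interior of $H_i$. In the new environment $N_i(T)\to\infty$ in probability, so $\hat\mu_i(T)\to z_i'$ in probability. Apply Lemma 2 and let $z_i'\to z_i$.

For the upper bound, take $y\in\mathcal I$ with $y>\mu_1$, and let $Q_i'=P^y$ for all $i$. For $i\in S$, put $Q_i=P^{z_i}$ and $\alpha_i=d(z_i,\mu_i)/d(z_i,y)$. For $i\notin S$, put $Q_i=P_i$ and $\alpha_i=0$. Then $\sum_i\alpha_i\le1$. For $i\in S$, the function
$$
g_i(x)=d(x,\mu_i)-(1-\alpha_i)d(x,z_i)-\alpha_id(x,y)
$$
is affine, because the terms $\Lambda^*(x)$ cancel. It vanishes at $z_i$ and is negative at $\mu_i$, so it is non-negative on $H_i$. Moreover,
$$
\frac{L_i(Q_i)^{1-\alpha_i}L_i(Q_i')^{\alpha_i}}{L_i(P_i)}=\exp\big(N_i(T)\,g_i(\hat\mu_i(T))\big).
$$
Thus (6) holds when $W_T$ is the indicator of the event in the theorem. By (8) and $\mathbb P_\nu(F_T^c)=O(\log T/T)$, that event has probability at most $T^{-\sum_i\alpha_i+o(1)}$. Let $y\downarrow\mu_1$. ∎

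To verify the claim about $\pi_1$ made after the theorem, choose any $z_i<\mu_i$ for the arms outside $S$, and take $s=0$ in (17). The $n_i$ are then constants. Strengthen the last events in (17) by requiring each of the first $n_i$ rewards of arm $i$ to be at most $z_i$. The intersection has probability $T^{-1+o(1)}$, and on it $\hat\mu_i(T)\le z_i$ for all $i\ge2$.

## Appendix D. Proof of Theorem 4

Fix an arm $i\ge2$ and $\alpha\in(0,1)$. We show below that in each model there is $c>0$ with two properties.

- **(P1)** For every $\epsilon>0$ there are $Q_\epsilon,Q_\epsilon'\in\mathcal M$ with $\mu(Q_\epsilon)<\mu_1<\mu(Q_\epsilon')$ and $p_i\le e^{c+\epsilon}q_\epsilon^{1-\alpha}(q_\epsilon')^\alpha$.
- **(P2)** There is $Q\in\mathcal M$ with $\mu(Q)<\mu_1$ and $c+D(Q\|P_i)\le\alpha D_{\inf}(Q)<\infty$.

**These properties imply the theorem.** We first check that $c=\psi_i(\alpha)$. Put $\beta=1/(1-\alpha)$. Property (P1) gives $\int p_i^\beta(q_\epsilon')^{1-\beta}\le e^{\beta(c+\epsilon)}$, and hence $\psi_i(\alpha)\le c$. Conversely, let $Q'\in\mathcal M$ have mean above $\mu_1$, with $P_i\ll Q'$. Jensen's inequality under $Q$, together with (P2), gives
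$$
\alpha D_\beta(P_i\|Q')\ge\frac1\beta\,\mathbb E_Q\log\frac{p_i^\beta(q')^{1-\beta}}{q}=\alpha D(Q\|Q')-D(Q\|P_i)\ge c .
$$

Now put $V_T=\sum_i\psi_i(\alpha_i)N_i(T)$ and take $\delta>0$. By (P1), condition (6) holds with $W_T=e^{-(1+\delta)V_T}$. Jensen's inequality, (8) and $\mathbb P_\nu(F_T^c)=O(\log T/T)$ give
$$
\big(\mathbb E_\nu[e^{-V_T}]\big)^{1+\delta}\le\mathbb E_\nu[W_T]\le T^{-\sum_i\alpha_i+o(1)}.
$$
For the reverse bound, take $Q_i$ from (P2) for each arm. By Lemma 1, we may apply Lemma 2 to the event
$$
\Big\{V_T\le\Big(\delta+\sum_i\frac{\psi_i(\alpha_i)}{D_{\inf}(Q_i)}\Big)\log T\Big\}.
$$
With (P2), this gives $\mathbb E_\nu[e^{-V_T}]\ge T^{-\sum_i\alpha_i-\delta+o(1)}$. Let $\delta\downarrow0$.

**Model (a).** Since $\inf\Theta=-\infty$, the representation (12) is available for every $\alpha\in(0,1)$. Take $c=c(\mu_1)$ and $Q=P^{z(\mu_1)}$. Strict convexity of $\Lambda$ gives $c>0$. The proof of Lemma 5 gives (P1), and it gives (P2) with equality.

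**Model (b).** Let $P_i=N(\mu_i,\sigma^2)$. For $v>0$ put $g=\Delta_iv/((1-\alpha)\sigma^2)$, and choose $v$ so that
$$
\frac1{\sigma^2}=\frac{1-\alpha}{v}+\frac{\alpha}{v+g^2}.
$$
This is possible because the right side decreases continuously from $\infty$ to $0$. Let $Q=N(\mu_1-g,v)$ and $Q_0=N(\mu_1,v+g^2)$.

Use $((z-\mu_1)/u,\,1/u)$ as the natural parameter of $N(z,u)$. The parameter of $P_i$ is then the average of those of $Q$ and $Q_0$, with weights $1-\alpha$ and $\alpha$. Hence $p_i=e^cq^{1-\alpha}q_0^\alpha$ for a constant $c$, which is positive by Hölder's inequality. Integrating logarithms against $Q$ gives $c+D(Q\|P_i)=\alpha D(Q\|Q_0)$. Since $D(Q\|Q_0)=\frac12\log(1+g^2/v)=D_{\inf}(Q)$, property (P2) holds.

For (P1), raise the mean of $Q_0$ slightly, and solve the same linear relation for the natural parameter of $Q$. Both $Q$ and $c$ change continuously.

**Model (c).** We use a power version of the dual formula for $D_{\inf}$ of Honda and Takemura (2010). See Larsson et al. (2025) for the general duality between power utility and Rényi projection.

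For $0\le b\le\bar b=1/(1-\mu_1)$, put
$$
w_b(x)=1+b(\mu_1-x),\qquad G(b)=\mathbb E_{P_i}[w_b(X)^\alpha].
$$
The function $G$ is continuous and concave, with $G(0)=1$ and $G'(0)=\alpha\Delta_i>0$. Let $b>0$ maximize it, and write $w=w_b$ and $c=\log G(b)>0$.

If $b<\bar b$, the first-order condition gives $\mathbb E_{P_i}[(\mu_1-X)w^{\alpha-1}]=0$. If $b=\bar b$, then $G'\ge0$ on $[0,\bar b)$. Monotone convergence then shows that $P_i(\{1\})=0$ and that the same expectation is non-negative. In both cases $w>0$ almost surely under $P_i$.

Define $dQ=e^{-c}w^\alpha\,dP_i$ and
$$
\kappa=1-\mathbb E_Q[1/w]=b\,\mathbb E_Q[(\mu_1-X)/w].
$$
By the preceding paragraph, $\kappa\ge0$ and $\kappa\,w(1)=0$. So $Q_0=w^{-1}Q+\kappa\delta_1$ is a probability measure with $\int w\,dQ_0=1$, which means that $\mu(Q_0)=\mu_1$. Also
$$
q^{1-\alpha}q_0^\alpha\ge e^{-c}p_i,\qquad c+D(Q\|P_i)=\alpha\,\mathbb E_Q[\log w].
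$$
The identity shows that $\mathbb E_Q[\log w]>0$. By Jensen's inequality $\mathbb E_Q[w]>1$, that is, $\mu(Q)<\mu_1$. Property (P1) now follows with $Q_\epsilon=Q$ and $Q_\epsilon'=e^{-\epsilon/\alpha}Q_0+(1-e^{-\epsilon/\alpha})\delta_1$.

Finally, if $\mu(Q')>\mu_1$, then $\int w\,dQ'\le1$, and Jensen's inequality gives $D(Q\|Q')\ge\mathbb E_Q[\log w]$. Hence $D_{\inf}(Q)\ge\mathbb E_Q[\log w]$. Mixing $Q$ with $\delta_1$ shows that $D_{\inf}(Q)<\infty$. This proves (P2). ∎

## Appendix E. Proof of Theorem 5

Since $r_0=0$, we have $d(z,\mu_1)\to\infty$ as $z\downarrow\inf\mathcal I$. Also $\rho_i(z)<1$ for $z<\mu_i$. Hence $a_i(\lambda)\le1$ and $A(\lambda)\le K-1$ for all $\lambda$. By (10), $J_m=J$ when $m\ge K-1$.

**The bound.** Fix $\lambda\ge0$. Choose $\alpha_i$ with $\sum_i\alpha_i\le m$, each either zero or in $(0,a_i(\lambda))$. By Lemma 5, condition (6) holds with $W_T=e^{-\lambda R(T)}$. We may take the means of the $Q_i'$ to be distinct, so that every $\nu_S$ has a unique optimal arm.

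We obtain the weights by systematic sampling (Madow 1949). Lay half-open intervals of lengths $\alpha_2,\dots,\alpha_K$ end to end inside $[0,m)$. Let $\xi$ be uniform on $[0,1)$, and let $S$ be the set of indices whose interval meets $\xi+\mathbb Z$. Then $|S|\le m$ and $\mathbb P(i\in S)=\alpha_i$. Let $(w_S)$ be the law of $S$.

In $\nu_S$, exactly $|S|$ arms are better than arm $1$. So (7) and $m$-fold consistency give
$$
\mathbb E_\nu[e^{-\lambda R(T)};F_T]\le T^{-\sum_Sw_S|S|+o(1)}=T^{-\sum_i\alpha_i+o(1)}.
$$
The supremum of $\sum_i\alpha_i$ over our choices is $\min(m,A(\lambda))$. Arguing as in (13) and using (10), we get $\liminf e_T(r)\ge J_m(r)$.

**Attainment.** In view of (18), it remains to check that $\pi_m$ is $m$-fold consistent. Suppose $k\le m$ arms are strictly better than arm $j$. Choose $y$ strictly between $\mu_j$ and the smallest of their means.

By (14) and (16), outside an exponentially unlikely event, $N_j(T)>T/2$ implies that $Z_l(y)>f(\lceil h/M\rceil)$ for each of these $k$ arms $l$. The variables $Z_l(y)$ and $M$ are independent, and $e^{-f(n)}\le1/n$. By (15), the probability of this event is at most
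$$
\mathbb E[(CM/h)^k]=O(T^{-k}),
$$
because $\mathbb E[M^m]<\infty$. ∎
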